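\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\RR}{\mathbb{R}}

\title{Decentralized ADMM with Unreliable Agents:\\ A Short Proof of Linear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that train a common model by decentralized ADMM may broadcast corrupted iterates. The main theorem of Li, Kailkhura, Goldhahn, Ray and Varshney states that, for smooth and strongly convex costs, the broadcasts still approach a neighborhood of the minimizer at a linear rate. We give a short, self-contained proof of this result. It applies convexity once, at a point displaced from the minimizer along the dual error, and then applies the triangle inequality. The separate estimate of the multiplier used in earlier proofs is not needed. The proof covers arbitrary errors, every connected network and every penalty parameter, so the original condition on the network is removed. Our explicit constants differ from the printed ones, and we show by counterexample that the printed ones cannot be kept.
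\end{abstract}

\section{Introduction}

When training data are divided among $D$ agents, fitting a model amounts to solving
\begin{equation}\label{sum}
\min_{\tilde\x\in\RR^N}\ \sum_{i=1}^D f_i(\tilde\x),
\end{equation}
where only agent $i$ knows $f_i$. The alternating direction method of multipliers (ADMM) solves \eqref{sum} through local minimizations and exchanges between neighbors \cite{boyd,shi}.

However, an agent that is noisy, faulty or hostile does not send the value it has computed. Li et al.\ \cite{li} model this by adding an arbitrary error $\e^k$ to the $k$-th iterate. Their main result \cite[Theorems 3 and 4]{li} bounds the squared distance from the $k$-th broadcast to the minimizer by $AB^k+C\sum_{s=1}^kB^{k-s}\|\e^s\|^2$. It gives $B<1$ under a spectral condition on the network and for a particular penalty parameter. The proof passes through six lemmas and an intermediate theorem, and carries six free parameters.

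\textbf{Related work.} For error-free updates, linear convergence is due to Shi et al.\ \cite{shi}, who build on Deng and Yin \cite{deng}. Their proof has three stages. It derives an energy inequality from strong convexity. It then bounds the multiplier error separately, using Lipschitz continuity and a weighted inequality for squares. Finally, it matches this bound against the slack in the energy inequality. Majzoobi and Lahouti \cite{ml} and Li et al.\ \cite{li} carry error terms through all three stages. For independent zero-mean errors, Majzoobi et al.\ \cite{mls} instead write a noisy step as an exact step plus a perturbation, and quote \cite{shi} for the exact step. That decomposition, together with the proof in \cite{shi}, is the shortest earlier route we know to a bound of the above form. Related ADMM schemes have been analyzed through Douglas--Rachford splitting \cite{ma} and metric subregularity \cite{bast}. Makhdoumi and Ozdaglar \cite{mo} obtain a square-root dependence on the condition number for another variant.

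Two ideas used below come from earlier work. Treating an error as a perturbation of an exact step is classical \cite{rock}, and we use the decomposition of \cite{mls}. Controlling the dual error by moving the primal comparison point underlies Fercoq's analysis of the primal-dual hybrid gradient method \cite[Propositions 6 and 11]{fercoq}, which uses the smoothed gap of \cite{tfc}. A constant of the same shape as our $\delta$ appears there.

\textbf{Contributions.} We show that, for decentralized ADMM, one explicit comparison point turns the energy inequality itself into a contraction. The second and third stages above disappear, and no gap function or operator theory takes their place. The same inequality bounds the Euclidean error of the iterate, which lets us dispense with the network condition. The whole proof consists of Lemma~\ref{step} and Section~\ref{app:main} of the supplementary materials, and it quotes no convergence result.

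The values of $A$, $B$ and $C$ printed in \cite{li} are incorrect (Proposition~\ref{false}), so the theorem cannot be proved verbatim.\footnote{Statements and numbering refer to the arXiv preprint \cite{li}. We make no claim about other versions.} We prove the same inequality, for the same iteration and error model, with corrected explicit constants and fewer hypotheses.

\section{Problem Formulation}

\subsection{Decentralized Learning over a Network}

The agents are the vertices of a connected undirected graph with $D\ge2$. A vector $\y\in\RR^{DN}$ has one block $\y_i\in\RR^N$ per agent, and it is a \emph{consensus vector} if all its blocks are equal. Problem \eqref{sum} asks for the minimizer $\x^*$ of $f(\x)=\sum_if_i(\x_i)$ among consensus vectors.

The signless Laplacian $\Lb_+$ and the Laplacian $\Lb_-$ are the symmetric matrices with
\[
\langle\y,\Lb_\pm\y\rangle=\sum_{\text{edges }\{i,j\}}\|\y_i\pm\y_j\|^2,
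\]
and $\W=\frac12(\Lb_++\Lb_-)$ is the degree matrix. We write $\langle\y,\ub\rangle_\pm=\langle\y,\Lb_\pm\ub\rangle$ and $\|\y\|_\pm^2=\langle\y,\y\rangle_\pm$. The kernel of $\Lb_-$ consists of the consensus vectors, so its range consists of the vectors whose blocks sum to zero.

Let $d$ and $\Delta$ be the smallest and largest degrees, $M$ the largest eigenvalue of $\Lb_+$, and $a$ the smallest nonzero eigenvalue of $\Lb_-$. Then
\begin{gather}
2d\|\y\|^2\le\|\y\|_+^2+\|\y\|_-^2\le2\Delta\|\y\|^2,\label{deg}\\
\|\y\|_+^2\le M\|\y\|^2,\qquad\text{and}\qquad a\|\y\|^2\le\|\y\|_-^2\ \text{ if }\textstyle\sum_i\y_i=0.\label{spec}
\end{gather}
Taking a consensus vector in \eqref{deg} shows that $M\ge2d$.

\subsection{ADMM with Unreliable Agents}

At step $k$ the agents compute $\x^k$ and broadcast $\z^k=\x^k+\e^k$. Nothing is assumed about $\e^k$. With a penalty parameter $c>0$, the iteration studied in \cite{li} is
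\begin{equation}\label{admm}
\begin{split}
&\x\text{-update}:\quad\nabla f(\x^{k+1})+\alpha^k+2c\W\x^{k+1}=c\Lb_+\z^k,\\
&\alpha\text{-update}:\quad\alpha^{k+1}=\alpha^k+c\Lb_-\z^{k+1}.
\end{split}
\end{equation}
We allow any $\z^0$ and any $\alpha^0$ with $\sum_i\alpha_i^0=0$. This includes the choice $\alpha^0=0$ of \cite{li}.

\subsection{Problem Assumptions}

We normalize strong convexity as in \cite{li}.

\begin{assumption}\label{ass}
The function $f$ is differentiable, and there are $v,L>0$ such that for all $\x,\y$,
\[
f(\x)\ge f(\y)+\langle\nabla f(\y),\x-\y\rangle+v\|\x-\y\|^2,\qquad
\|\nabla f(\x)-\nabla f(\y)\|\le L\|\x-\y\|.
\]
\end{assumption}

The function $F(\y)=f(\x^*+\y)-f(\x^*)-\langle\nabla f(\x^*),\y\rangle$ is then convex, and
\begin{equation}\label{sandwich}
v\|\y\|^2\le F(\y)\le\tfrac L2\|\y\|^2 .
\end{equation}
The upper bound follows by integrating $\nabla F$ from $0$ to $\y$. The main proof uses Assumption~\ref{ass} only through the convexity of $F$ and \eqref{sandwich}.

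\section{Convergence Analysis}

We first express the multiplier error in the units of $\x$.\footnote{All proofs are collected in the supplementary materials.} By optimality of $\x^*$, the blocks of $\nabla f(\x^*)$ sum to zero. Hence $\alpha^0+\nabla f(\x^*)=c\Lb_-\w^0$ for some $\w^0$. Put $\w^{k+1}=\w^k+\z^{k+1}-\x^*$. Since $\Lb_-\x^*=0$, the $\alpha$-update gives
\begin{equation}\label{pot}
\alpha^k+\nabla f(\x^*)=c\Lb_-\w^k\qquad\text{for all }k\ge0.
\end{equation}
Define
\begin{equation}\label{delta}
S_k=\left(\|\z^k-\x^*\|_+^2+\|\w^k\|_-^2\right)^{1/2},\qquad
\delta=\min\left\{\frac{2v}{cM},\ \frac{ca}{L+cM}\right\},\qquad
\rho=\frac1{\sqrt{1+\delta}}.
\end{equation}
In the notation of \cite{li}, $\|\w^k\|_-^2=2\|\rb^k-\rb^*\|^2$ and $S_k^2=\frac2c(\q^k-\q^*)^T\G(\q^k-\q^*)$.

\begin{theorem}\label{main}
Under Assumption~\ref{ass}, for every $c>0$, every error sequence and every $B>\frac1{1+\delta}$,
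\begin{equation}\label{bound}
\|\z^k-\x^*\|^2\le B^k\left(A+\sum_{s=1}^kB^{-s}C\|\e^s\|^2\right)\qquad(k\ge1),
\end{equation}
where
\[
A=\frac{S_0^2}{2d},\qquad C=\frac{\Delta}{d}\cdot\frac{B}{B-\rho^2}.
\]
\end{theorem}

Since $\delta>0$, Theorem~\ref{main} always allows $B<1$. The initial condition and each past error are then forgotten geometrically. The next statement selects $B$ and $c$, and takes the place of \cite[Theorem 4]{li}.

\begin{theorem}\label{tune}
On every connected network and for every $c>0$, the bound \eqref{bound} holds with $B=\rho\in(0,1)$ and $C=\frac{\Delta}{d(1-\rho)}$. This choice minimizes $C/(1-B)$ over $B\in(\rho^2,1)$. The rate $\rho$ is smallest at
\[
c_{\rm opt}=\frac{v+\sqrt{v^2+2vLa/M}}{a}.
\]
At this value, with $\kappa=L/(2v)$ and $\chi=M/a$,
\[
\frac1\delta=\frac{\chi+\sqrt{\chi^2+4\kappa\chi}}2\le\chi+\sqrt{\kappa\chi}.
\]
\end{theorem}

\begin{remark}
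The topology affects the speed of convergence and the size of the neighborhood, but not whether the iteration converges to it. Bipartite networks, for which $\Lb_+$ is singular, are included.
\end{remark}

\begin{corollary}\label{cor}
Let $A,B,C$ be as in Theorem~\ref{main}, with $B<1$.
\begin{itemize}
\item If $\|\e^k\|^2\le e$ for all $k\ge1$, then $\|\z^k-\x^*\|^2\le AB^k+\frac{Ce}{1-B}$.
\item If $\|\e^k\|^2\le eR^k$ for all $k\ge1$, with $0<R<B$, then $\|\z^k-\x^*\|^2\le B^k\big(A+\frac{CeR}{B-R}\big)$.
\item If $2dC\|\e^k\|^2\le\eta S_{k-1}^2$ for all $k\ge1$, with $0\le\eta<1-B$, then $\|\z^k-\x^*\|^2\le A(B+\eta)^k$.
\end{itemize}
\end{corollary}

These are the three regimes of \cite[Corollary 1]{li}. Bounded errors lead to a neighborhood of the minimizer, and the other two conditions give exact linear convergence. The last condition holds in particular when $dC\|\e^k\|^2\le\eta\|\rb^{k-1}-\rb^*\|^2$.

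\begin{remark}
On a regular network with $c\ge c_{\rm opt}$, the radius of the neighborhood is sharp within a factor of two. Here $M=2d$ and $\delta=v/(cd)$. Take $f(\x)=v\|\x\|^2$, $\z^0=\alpha^0=0$, and a constant consensus error $\e$. Then $\z^{k+1}=\rho^2\z^k+\e$, so $\|\z^k\|\to\|\e\|/(1-\rho^2)$. Corollary~\ref{cor} with $B=\rho$ bounds this limit by $\|\e\|/(1-\rho)$.
\end{remark}

\section{Comparison with Earlier Bounds}

The results above do not depend on this section. Its purpose is to show that the shorter proof gives up no valid part of the original theorem. Write $\tilde A,\tilde B,\tilde C$ for the constants printed in \cite[Theorem 3]{li}; they are recalled in Section~\ref{app:false}.

\begin{proposition}\label{false}
There is an error-free instance satisfying the hypotheses of \cite[Theorems 3 and 4]{li} for which \eqref{bound} fails with $B=\tilde B$ and any $A$, and also fails with $A=\tilde A$ and any $B\in(0,1]$. There is also an instance of \cite[Theorem 3]{li} for which \eqref{bound}, with $C=\tilde C$ and any fixed $A$ and $B$, fails for some error sequence.
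\end{proposition}

The discrepancy can be traced to the proof of \cite[Theorem 2]{li}, where $\|\q\|_\G^2$ stands first for $\q^T\G\q$ and later for $\|\G\q\|^2$. The valid error-free form of that argument is \cite[Theorem 1]{shi}. In our notation, its contraction factor for $S_k^2$ is $1/(1+\delta_\lambda)$, where
\[
\delta_\lambda=\min\left\{\Big(1-\frac1\lambda\Big)\frac aM,\ \frac{4v}{cM+\lambda L^2/(ca)}\right\},\qquad\lambda>1.
\]
On a fixed network, the best $\delta_\lambda$ over $c$ and $\lambda$ has order $1/\kappa$ \cite[Theorem 2]{shi}, whereas Theorem~\ref{tune} gives order $1/\sqrt\kappa$. For some parameters $\delta_\lambda$ exceeds $\delta$. Our argument covers these cases too if one more term is kept.

\begin{proposition}\label{shi}
For every $\lambda>1$, Theorem~\ref{main} and Corollary~\ref{cor} remain true with $\delta_\lambda$ in place of $\delta$.
\end{proposition}

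\begin{remark}
The paper \cite{li} also contains a bound for merely convex costs, which we do not treat, and an $\mathcal O(1/T)$ guarantee for a thresholded algorithm called \textsf{ROAD}. The latter does not hold as stated; Section~\ref{app:road} gives a four-agent counterexample.
\end{remark}

\section{Conclusion}

We proved that decentralized ADMM with arbitrary broadcast errors converges linearly to an explicit neighborhood of the minimizer. Comparing the new iterate with a displaced point contracts the primal and dual errors together, and the broadcast errors enter only through the triangle inequality. The argument corrects the constants of \cite{li} and applies to every connected network and every penalty parameter.

\newpage
\appendix
\begin{center}
\Large\textbf{Supplementary Materials}
\end{center}

\begin{lemma}\label{step}
For every $k\ge0$, the vector $\x=\x^{k+1}-\x^*$ satisfies
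\[
\|\x\|_+^2+\|\w^k+\x\|_-^2\le\rho^2S_k^2\qquad\text{and}\qquad2d\|\x\|^2\le\rho^2S_k^2 .
\]
\end{lemma}

\begin{proof}
Put $\z=\z^k-\x^*$. Let $\w$ be $\w^k+\x$ with the mean of its blocks subtracted from each block. The subtraction is invisible to $\Lb_-$, so $S_k^2=\|\z\|_+^2+\|\w-\x\|_-^2$. By \eqref{pot} and $2\W=\Lb_++\Lb_-$, the $\x$-update reads
\[
\nabla F(\x)=c\Lb_+(\z-\x)-c\Lb_-\w .
\]
We compare $\x$ with the point $-\delta\w$. By convexity, $F(\x)-F(-\delta\w)\le\langle\nabla F(\x),\x+\delta\w\rangle$. Multiply by $2/c$ and use \eqref{sandwich}:
\begin{equation}\label{compare}
\begin{split}
\frac{2v}c\|\x\|^2-\frac{L\delta^2}c\|\w\|^2
&\le2\langle\z-\x,\x+\delta\w\rangle_+-2\langle\w,\x+\delta\w\rangle_-\\
&=\|\z\|_+^2-\|\x\|_+^2+\delta^2\|\w\|_+^2-\|\z-\x-\delta\w\|_+^2\\
&\qquad+\|\w-\x\|_-^2-\|\x\|_-^2-(1+2\delta)\|\w\|_-^2\\
&\le S_k^2-\|\x\|_+^2-\|\x\|_-^2-(1+2\delta)\|\w\|_-^2+M\delta^2\|\w\|^2 .
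\end{split}
\end{equation}
By \eqref{delta} and \eqref{spec}, we have $2v/c\ge\delta M$ and $(L/c+M)\delta^2\|\w\|^2\le\delta a\|\w\|^2\le\delta\|\w\|_-^2$. Hence
\begin{equation}\label{key}
\delta M\|\x\|^2+\|\x\|_+^2+\|\x\|_-^2+(1+\delta)\|\w\|_-^2\le S_k^2 .
\end{equation}
The left side is at least $(1+\delta)(\|\x\|_+^2+\|\w\|_-^2)$ by \eqref{spec}. It is also at least $(1+\delta)\,2d\|\x\|^2$, by \eqref{deg} and $M\ge2d$.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{app:main}

\begin{proof}
With $\x=\x^{k+1}-\x^*$ and $\e=\e^{k+1}$, we have
\[
(\z^{k+1}-\x^*,\ \w^{k+1})=(\x,\ \w^k+\x)+(\e,\e).
\]
In the seminorm $(\y,\ub)\mapsto(\|\y\|_+^2+\|\ub\|_-^2)^{1/2}$, the two terms on the right have sizes at most $\rho S_k$ and $\sqrt{2\Delta}\|\e\|$, by Lemma~\ref{step} and \eqref{deg}. The same two bounds hold in the seminorm $(\y,\ub)\mapsto\sqrt{2d}\|\y\|$. Therefore
\begin{equation}\label{rec}
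\max\left\{S_{k+1}^2,\ 2d\|\z^{k+1}-\x^*\|^2\right\}
\le\left(\rho S_k+\sqrt{2\Delta}\,\|\e^{k+1}\|\right)^2
\le BS_k^2+2dC\|\e^{k+1}\|^2 .
\end{equation}
The last step is the Cauchy--Schwarz inequality with the weights $\rho^2/B$ and $1-\rho^2/B$. Iterating \eqref{rec} and dividing by $2d$ gives \eqref{bound}.
\end{proof}

\section{Proof of Theorem~\ref{tune}}

\begin{proof}
Since $\rho^2<\rho<1$, Theorem~\ref{main} applies with $B=\rho$. This value maximizes
\[
\frac{1-B}{C}=\frac d\Delta\Big(1+\rho^2-B-\frac{\rho^2}{B}\Big).
\]
In the minimum defining $\delta$, the first entry decreases with $c$ and the second increases. Thus $\delta$ is largest where they agree, that is, where $aMc^2-2vMc-2vL=0$. The positive root is $c_{\rm opt}$, and $1/\delta=c_{\rm opt}M/(2v)$ is the stated value.
\end{proof}

\section{Proof of Corollary~\ref{cor}}

\begin{proof}
For the first two claims, sum the geometric series in \eqref{bound}. Under the third condition, the right side of \eqref{rec} is at most $(B+\eta)S_k^2$, and we iterate.
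\end{proof}

\section{Proof of Proposition~\ref{false}}\label{app:false}

Let $m$ be the smallest nonzero eigenvalue of $\Lb_+$. The constants of \cite[Theorem 3]{li} are
\begin{gather*}
\tilde A=\|\z^0-\x^*\|^2+\frac{2\|\w^0\|_-^2}{(1+4\beta)M^2},\qquad
\tilde B=\frac{(1+4\beta)M^2}{(1-b)(1+\tilde\delta-4\beta)m^2},\\
\tilde C=\frac{4P+2/\beta}{c^2(1-b)(1+\tilde\delta-4\beta)m^2}+\frac{b(\lambda_4-1)}{1-b}.
\end{gather*}
Here $\tilde\delta$ and $P$ come from \cite[Theorem 2]{li} and depend on $c$ and on $\lambda_1,\lambda_2,\lambda_3>1$. The other parameters satisfy $0<b<1$, $\lambda_4>1$ and
\begin{equation}\label{beta1}
0<\beta\le\frac{b(1+\tilde\delta)m^2(1-1/\lambda_4)}{4bm^2(1-1/\lambda_4)+16\Delta^2}.
\end{equation}
Theorem 4 of \cite{li} makes the choices
\[
\lambda_1=1+\frac{2vM^2}{L^2m^2},\qquad
\lambda_3=1+\frac1{\sqrt{\beta v}},\qquad
c^2=\frac{2\lambda_1\lambda_2(\lambda_3-1)L^2}{\lambda_3(\lambda_2-1)M^2a},
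\]
for which $\tilde\delta=(1-1/\lambda_2)\,va/(\lambda_1L^2)$. It requires in addition
\begin{equation}\label{beta2}
0<\beta\le\frac{(1-b)(1+\tilde\delta)m^2-M^2}{4M^2+4(1-b)m^2}.
\end{equation}
Its network condition is the positivity of this numerator.

\begin{proof}
Take the complete graph, $N=1$, and $f(\x)=\frac12\|\x-\y\|^2$, where $\|\y\|=1$ and $\sum_iy_i=0$. Start from $\z^0=\x^0=\alpha^0=0$, with no errors. Then
\[
\x^*=0,\quad v=\tfrac12,\quad L=1,\quad a=D,\quad m=D-2,\quad M=2\Delta=2(D-1).
\]
Choose $b=\frac12$, $\lambda_2=\lambda_4=2$ and $\beta=1$. Then $\lambda_3=1+\sqrt2$, so $2\lambda_1\le c^2M^2D\le4\lambda_1$. As $D\to\infty$, we have $\lambda_1\to5$, $cD\to0$ and $\tilde\delta=D/(4\lambda_1)\to\infty$. Hence \eqref{beta1} and \eqref{beta2} hold for large $D$, and $\tilde B\to0$.

All iterates have zero sum, and on such vectors $\Lb_+$ and $\Lb_-$ act as the scalars $D-2$ and $D$. Put $h=1+2c(D-1)$. Then $\x^1=\y/h$, and subtracting consecutive $\x$-updates gives
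\[
h\x^{k+1}-(h-2c)\x^k+c(D-2)\x^{k-1}=0\qquad(k\ge1).
\]
As $D\to\infty$, the characteristic polynomial tends to $\zeta^2-\zeta$, so its roots satisfy $\zeta_1\to1$ and $\zeta_2\to0$. For a large fixed $D$,
\[
\x^k=\frac{\zeta_1^k-\zeta_2^k}{h(\zeta_1-\zeta_2)}\,\y,\qquad\text{so}\qquad
\lim_{k\to\infty}\|\x^k\|^{2/k}=\zeta_1^2>\tilde B .
\]
Thus \eqref{bound} fails with $\tilde B$, whatever $A$ is.

In the same example, $\|\w^0\|_-^2=1/(c^2D)$, so $\tilde A=2/(5c^2M^2D)\le1/5$. Since $\|\x^1\|^2=h^{-2}\to1$, the bound \eqref{bound} fails at $k=1$ with $\tilde A$ and any $B\le1$. By Theorem~\ref{main}, the iterates stay in a bounded set, on which $\nabla f$ is bounded. The boundedness assumption of \cite{li} therefore does not exclude the example.

For the last claim, $\e^1$ may be arbitrarily large while $\x^1$ stays fixed, so \eqref{bound} at $k=1$ forces $C\ge1$. Fix any network, cost and $\lambda_1,\lambda_2,\lambda_3$. Take $b=\frac14$, $\lambda_4=2$, and a $\beta$ that satisfies \eqref{beta1} with $\tilde\delta$ replaced by $0$; in particular $4\beta<1$. As $c\to\infty$, the formulas of \cite[Theorem 2]{li} give $\tilde\delta=\mathcal O(c^{-2})$ and $P=\mathcal O(c^2\tilde\delta)=\mathcal O(1)$. Hence $\tilde C\to\frac13<1$.
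\end{proof}

\section{Proof of Proposition~\ref{shi}}

\begin{proof}
It suffices to prove \eqref{key} with $\delta=\delta_\lambda$. Put $\mu=2v\le L$ and $\ub=\delta\w$. Using strong convexity in place of convexity adds $(\mu/c)\|\x+\ub\|^2$ to the left side of \eqref{compare}. Since $\delta\|\w\|_-^2\ge(a/\delta)\|\ub\|^2$, inequality \eqref{key} follows once
\[
\theta\|\x\|^2+2\mu\langle\x,\ub\rangle+\tau\|\ub\|^2\ge0,\qquad
\text{where}\quad\theta=2\mu-\delta cM,\quad\tau=\frac{ca}\delta-cM-L+\mu .
\]
The definition of $\delta_\lambda$ gives $\theta\ge\delta\lambda L^2/(ca)>0$ and $ca/\delta-cM\ge ca/(\lambda\delta)\ge L^2/\theta$. As $\theta\le2\mu$, we obtain $\theta\tau\ge L^2-2\mu(L-\mu)\ge\mu^2$. The quadratic form is therefore nonnegative.
\end{proof}

\section{An Example for \textsf{ROAD}}\label{app:road}

\textsf{ROAD} follows \eqref{admm} until a sum $\sum_{t\le k}\|\z_i^t-\z_j^t\|$ on some edge exceeds a threshold $U\ge\sqrt2$. Theorem 5 of \cite{li} asserts that $f(\hat\x_T)-f(\x^*)\le\mathcal O(1/T)$ for $\hat\x_T=\frac1T\sum_{k=1}^T\x^k$, provided most neighbors of each agent are reliable.

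Take the complete graph on four agents, $f_i(x)=x^2/2$, $c=1$ and zero initial values. Let agent 4 broadcast a constant $\varepsilon>0$ at every step $k\ge1$. Under \eqref{admm}, the three reliable agents share a state $(x^k,\alpha^k)$, with $(x^1,\alpha^1)=(0,-\varepsilon)$ and
\[
\begin{pmatrix}x^{k+1}-\varepsilon\\ \alpha^{k+1}+\varepsilon\end{pmatrix}
=\frac17\begin{pmatrix}5&-1\\5&6\end{pmatrix}
\begin{pmatrix}x^k-\varepsilon\\ \alpha^k+\varepsilon\end{pmatrix}\qquad(k\ge1).
\]
Both eigenvalues of this map have modulus $\sqrt{5/7}$. Hence $x^k\to\varepsilon$, and $\sum_k|x^k-\varepsilon|$ is a fixed multiple of $\varepsilon$. For small $\varepsilon$ the threshold is never reached, yet $\liminf_{T\to\infty}f(\hat\x_T)-f(\x^*)\ge\frac32\varepsilon^2>0$.

\end{document}
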